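# How Many Plan Bs? A Trichotomy for Uncertain Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner can compute all night, but learns a few coefficients of her integer program only in the morning. How many solutions must she prepare so that one of them is certain to be feasible and within a factor $1+\epsilon$ of the optimum? We study bounded integer programs in which any $k$ entries of a non-negative objective and of non-negative budget rows may change to arbitrary non-negative values. All other rows are certain and follow a given set of coefficient patterns.

For maximization with fixed $k\ge2$ and $\epsilon>0$, we prove that every set of patterns falls into one of three classes, according to whether the worst-case number of plans is polynomial, quasi-polynomial, or exponential. The middle class is that of precedence rows, and we determine its exponent up to a constant factor. Under standard non-uniform complexity assumptions, only the first class admits data structures of polynomial size and query time. For minimization with covering rows and small $\epsilon$, the middle class becomes polynomial and a dichotomy results.

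## 1 Introduction

Computing time and information often arrive in the wrong order. Think of a contractor who selects tomorrow's jobs subject to budgets on crew hours and material. A few of these numbers will turn out to be wrong, and by then the crews will be waiting. She would like to compute a list of plans overnight and merely pick one in the morning. Whether a short list exists depends on the other rules that a plan must obey. We will see that the rules "not both $i$ and $j$", "$j$ needs $i$", and "$j$ needs $i$ or $i'$" lead to three different answers.

**Related Work:** Kenyon and Sellmann [14] introduced such lists under the name *prearrangements*. They constructed polynomial ones for linear programs in which a bounded number of coefficients vary substantially within positive ranges. For integer programs they obtained the factor $1+\epsilon$ when the uncertainty is confined to the objective and one further coefficient. Beyond that, their guarantee loses the LP-IP gap, and they showed that two uncertain right hand sides can force exponentially many plans. They asked for other conditions under which integer programs can be prearranged, and whether a different choice of scenarios can handle ranges with zeros or mixed signs.

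Approximation sets for parametric objectives are given in [9]. For parametric constraints there are schemes with one parameter, for knapsack [7] and for linear programs [20]. Kurtz [17] bounds the number of policies needed in robust $k$-adaptability by the number of regions of the uncertainty set on which the feasible set is constant, which can be exponential. In multiobjective optimization, polynomial approximate Pareto sets exist [21] and can be exact in one prescribed objective [10], but in general not in two [2]. A prearrangement has to be exact in every uncertain budget.

The closest technique is due to Grandoni and Zenklusen [6]. For independence systems, they make approximate budgets exact by guessing the most profitable items and discarding a few others. Our polynomial case for maximization is essentially their idea, and we include it because the classification needs it. With precedence rows, discarding one worthless item may destroy the whole solution, so a different argument is required.

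Classifying problems by their admissible constraints is a familiar program [13, 15], and so is the study of unlimited preprocessing [4]. The boundary found here differs from that of computational complexity. Independent set constraints lie in our best class, and Horn clauses lie in the worst.

**Contribution:** We answer the first question of [14], in the model of Definition 2, for every condition that can be expressed by listing the admissible coefficient patterns of the certain rows. For fixed $k\ge 2$ and $\epsilon$, the worst-case number of plans is as follows.

| Admissible certain rows with a negative entry | Maximization, packing budgets | Minimization, covering demands |
|---|---|---|
| only bounds on single variables | polynomial | polynomial |
| also two-variable rows with opposite signs | quasi-polynomial, exponent $\Theta(\log n)$ | polynomial |
| any other pattern | exponential | exponential for small $\epsilon$ |

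The upper bounds involve no LP-IP gap and do not depend on the size of the coefficients. They hold for general bounded integer variables and for ranges that include zero. They come from a new choice of scenarios: we use many geometric grids, each starting at the join of a small sample of partial solutions. The lower bounds need only two uncertain right hand sides, and for maximization they hold for every constant approximation factor.

We also show that polynomial time in the morning does not enlarge the polynomial class, under standard assumptions. Finally, we characterize the hereditary classes of precedence orders that need only polynomially many plans, and we extend the trichotomy to all Boolean constraint languages.

Two remarks delimit these results. First, they concern the worst case over a class of programs, and a particular program in a bad class may be easy. Second, unlike [14], we do not let the remaining coefficients drift marginally. Proposition 1 shows that neither this restriction nor our sign conditions can be dropped.

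## 2 Uncertain Integer Programs and Their Row Types

**Definition 1 (Row Types).** A *type* is a tuple $(c_1,\dots,c_h)$ of non-zero integers. A *row of this type* is an inequality $c_1x_{j_1}+\dots+c_hx_{j_h}\le d$ with distinct variables and an arbitrary integer $d$. A type is

- *plain* if $h=1$ or all its entries are positive,
- a *precedence* type if $h=2$ and its entries have opposite signs,
- *branching* otherwise, that is, if it has at least two negative entries, or one negative and at least two positive entries.

A finite or infinite set $\Gamma$ of types is of *class I* if all its types are plain. It is of *class III* if it contains a branching type, and of *class II* otherwise.

**Definition 2 (Uncertain Integer Program and Prearrangement).** An *uncertain integer program (UIP) over $\Gamma$* has the form

$$\max\ p\cdot x\quad\text{s.t.}\quad Ax\le b,\quad Cx\le d,\quad 0\le x\le u,\quad x\in\mathbb Z^n .$$

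Here $A\in\mathbb Q^{m\times n}$, $b$ and $p$ are non-negative, $u$ is integral, and every row of $C$ has a type in $\Gamma$. A *$k$-scenario* is obtained by replacing at most $k$ entries of $(A,b,p)$, in any positions, by arbitrary non-negative rationals.

An *$\epsilon$-approximation* of a scenario is a feasible solution whose value is at least $\mathrm{OPT}/(1+\epsilon)$. A *$(k,\epsilon)$-prearrangement* is a set $X$ of integer vectors, called plans, that contains an $\epsilon$-approximation of every feasible $k$-scenario.

We write $a_i$ for row $i$ of $A$. We assume $n\ge2$ and set $U=\max\{2,u_1,\dots,u_n\}$ and $N=n+m+\lceil\log_2U\rceil$. Most of our lower bounds use a much weaker kind of uncertainty.

**Definition 3 (Two-Budget Instance).** A *two-budget instance* is a UIP with $u\in\{0,1\}^n$ and $m=2$, together with positive intervals for $b_1$ and $b_2$ such that every choice from these intervals is feasible. Only these scenarios have to be served.

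**Theorem 1.** *Fix a set $\Gamma$ of types, $k\ge2$ and $\epsilon>0$.*

1. *If $\Gamma$ is of class I, every UIP over $\Gamma$ has a $(k,\epsilon)$-prearrangement of size $N^{O(1)}$.*
2. *If $\Gamma$ is of class II, every UIP over $\Gamma$ has a $(k,\epsilon)$-prearrangement of size $N^{O(\log n)}$. For infinitely many $n$, some two-budget instance over $\Gamma$ needs $n^{\Omega(\log n)}$ plans.*
3. *If $\Gamma$ is of class III, then for infinitely many $n$, some two-budget instance over $\Gamma$ needs $2^{\Omega(n)}$ plans.*

*The instances in the lower bounds have encoding length polynomial in $n$.*

Section 3 proves the upper bounds and Section 4 the lower bounds.

## 3 Prearranging Programs with Precedence Rows

Let $\Gamma$ be of class I or II. Denote by $P$ the set of integer points with $0\le x\le u$ and $Cx\le d$. We may assume that $P\neq\emptyset$. Let $L\supseteq P$ be defined in the same way, but using only those rows of $C$ that have a negative entry. Then

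$$x\in P,\quad y\in L,\quad y\le x\quad\Longrightarrow\quad y\in P. \tag{1}$$

As is well known [11], $L$ is closed under the componentwise minimum $\wedge$ and maximum $\vee$. Indeed, let $x$ and $y$ satisfy a row $\alpha x_i-\beta x_j\le d$ with $\alpha,\beta>0$. If $x_j\le y_j$, the left hand side at $x\wedge y$ is at most that at $x$. If $x_i\ge y_i$, the same is true at $x\vee y$. The other cases are symmetric, and bounds on single variables are clearly preserved. Let $\bot$ be the least element of $L$.

Fix $\eta\in(0,1)$. The *levels* are the integers $\lceil(1+\eta)^e\rceil\le U$ for $e=0,1,2,\dots$. For every integer $z\in[1,U]$, the largest level not exceeding $z$ is at least $z/(1+\eta)$.

**Definition 4 (Atoms and Anchors).** An *atom* is a pair $v=(j,\tau)$, where $\tau$ is a level and some point of $L$ has $j$-th coordinate at least $\tau$. The least such point is denoted $\psi^v$. An *$s$-anchor* is a point $\bot\vee\bigvee_{v\in Z}\psi^v$, where $Z$ is a set of at most $s$ atoms.

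There are $O(n\log U/\eta)$ atoms, and they do not depend on $(A,b,p)$. The next lemma is the heart of the upper bound. It says that every solution lies above an anchor to which any few coordinates can be lowered at little loss.

**Lemma 1.** *Let $s=\lceil\ln(n+1)/\eta\rceil$, or $s=\lfloor1/\eta\rfloor$ if $\Gamma$ is of class I. For all $x\in L$ and $p'\ge0$ there is an $s$-anchor $\ell\le x$ with the following property. For every $K\subseteq[n]$ there is $y\in L$ such that*

$$\ell\le y\le x,\qquad y_j=\ell_j\ \text{ for } j\in K,\qquad p'\cdot y\ \ge\ \frac{1-\eta|K|}{1+\eta}\;p'\cdot x .$$

**Proof:** If $p'\cdot x=0$, take $\ell=y=\bot$. Otherwise let $S$ be the set of atoms $(j,\tau)$ with $\tau\le x_j$. Then $\psi^v\le x$ for all $v\in S$.

Give $(j,\tau)\in S$ the weight $p'_j(\tau-\tau^-)$, where $\tau^-$ is the preceding level, or $0$ if there is none. By telescoping, the total weight $W$ is at least $p'\cdot x/(1+\eta)$. Also by telescoping, if $y\ge 0$ satisfies $y\ge\psi^v$ for all $v$ in some $S'\subseteq S$, then $p'\cdot y$ is at least the weight of $S'$.

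For each coordinate $j$, let $t_j$ be the largest integer for which

$$H_j=\{v\in S:\ \psi^v_j\ge t_j\}$$

has weight greater than $\eta W$. Call $j$ *active* if $t_j>\bot_j$. We claim that some set $Z\subseteq S$ of at most $s$ atoms meets $H_j$ for all active $j$.

Draw $\lceil\ln(n+1)/\eta\rceil$ atoms independently, with probabilities proportional to their weights. The probability that some $H_j$ is missed is at most $n/(n+1)<1$, which proves the claim in general. In class I, the set $L$ is a box, so an active $H_j$ contains only atoms of the form $(j,\tau)$. These sets are disjoint, hence there are fewer than $1/\eta$ of them, and we take one atom from each.

Let $\ell$ be the anchor defined by $Z$. Then $\ell\le x$ and $\ell_j\ge t_j$ for all $j$. By the maximality of $t_j$, the atoms $v\in S$ with $\psi^v_j>\ell_j$ weigh at most $\eta W$.

Given $K$, delete these atoms from $S$ for each $j\in K$. The remaining set $S'$ weighs at least $(1-\eta|K|)W$, and $y=\ell\vee\bigvee_{v\in S'}\psi^v$ has all the required properties. $\square$

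**Theorem 2.** *Let $k\ge1$ and $0<\epsilon\le1$. Every UIP over $\Gamma$ has a $(k,\epsilon)$-prearrangement $X$ of size at most*

$$(kN/\epsilon)^{O(k/\epsilon)}\ \text{ in class I},\qquad (kN/\epsilon)^{O((k/\epsilon)\log n)}\ \text{ in class II}.$$

*The same bounds hold for the number of integer programs solved to construct $X$. For fixed $k$, after further preprocessing polynomial in $|X|$ and the input length, a suitable plan can be located from the list of changed entries with $O(\log(|X|+N))$ arithmetic operations.*

**Proof:** Set $\eta=\epsilon/(5k)$ and take $s$ from Lemma 1.

*Prearrangement:* For each row $i$ of $A$, define the grid

$$\mathcal G_i=\{0\}\cup\{a_{ij}(1+1/n)^e:\ j\in[n],\ e\in\mathbb Z_{\ge0},\ (1+1/n)^e\le nU\}.$$

Enumerate all $I\subseteq[m]$ and $J\subseteq[n]$ of size at most $k$, all $s$-anchors $\ell$, and all choices of $\gamma_i\in\mathcal G_i$ for $i\in I$. For each combination, solve

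$$\max\ p\cdot y\quad\text{s.t.}\quad
\begin{cases}
y\in P,\\
a_i\cdot y\le b_i & i\notin I,\\
a_i\cdot y\le a_i\cdot\ell+\gamma_i & i\in I,\\
y_j=\ell_j & j\in J.
\end{cases}\tag{2}$$

If (2) is feasible, add one optimal solution to $X$.

*Solution Lookup:* Fix a set of at most $k$ positions. The new values in these positions form a point $\theta$ of dimension at most $k$. Whether a plan satisfies a changed row is decided by the sign of an affine function of $\theta$. The same holds for the comparison of the values of two plans. Hence a best feasible plan of $X$ can be assigned to each face of an arrangement of at most $k|X|+|X|^2$ hyperplanes.

In fixed dimension, $H$ hyperplanes can be preprocessed in polynomial time so that the face containing a query point is found with $O(\log H)$ arithmetic operations [19]. We build this structure for every set of positions and store the structures in a search tree.

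*Correctness:* Consider a feasible $k$-scenario $(A',b',p')$ with optimal solution $x$. Let $I$ consist of the rows in which $A$ or $b$ changed, and $J$ of the columns in which $A$ or $p$ changed. Let $\ell$ be the anchor that Lemma 1 provides for $x$ and $p'$. For $i\in I$, put

$$D_i=\sum_{j\notin J}a_{ij}(x_j-\ell_j).$$

If $D_i=0$, set $\gamma_i=0$. Otherwise let $j_i$ be the index of a largest term of this sum. Then $a_{ij_i}\le D_i\le nUa_{ij_i}$, so there is $\gamma_i\in\mathcal G_i$ with

$$(1-1/n)D_i\ \le\ D_i/(1+1/n)\ \le\ \gamma_i\ \le\ D_i .$$

Let $K$ consist of $J$ and the indices $j_i$, so that $|K|\le2k$. Take the corresponding $y$ from Lemma 1.

We first check that $y$ is feasible for (2). It lies in $P$ by (1). It satisfies the rows outside $I$ because $y\le x$. For $i\in I$, the difference $y-\ell$ vanishes on $K$ and is at most $x-\ell$ elsewhere. Therefore $a_i\cdot(y-\ell)\le(1-1/n)D_i\le\gamma_i$.

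Let $y^*\in X$ be the stored solution of this instance of (2). Since $y^*-\ell$ vanishes on $J$, and $a_i'$ agrees with $a_i$ outside $J$, we have for $i\in I$

$$a'_i\cdot y^*=a_i'\cdot\ell+a_i\cdot(y^*-\ell)\ \le\ a_i'\cdot\ell+D_i\ \le\ a_i'\cdot x\ \le\ b_i'.$$

The second inequality uses $a'_i\ge0$ and $x\ge\ell$. So $y^*$ is feasible in the scenario.

Finally, $y^*$ and $y$ agree on $J$, so $p'\cdot(y^*-y)=p\cdot(y^*-y)\ge0$. Since $(1+\epsilon)(1-2\epsilon/5)\ge1+\epsilon/5\ge1+\eta$, Lemma 1 gives $(1+\epsilon)\,p'\cdot y^*\ge p'\cdot x$.

*Complexity:* Each of the points $\bot$ and $\psi^v$ is found by one integer program that minimizes the sum of the coordinates. The number of instances of (2) is at most

$$(m+1)^k\,(n+1)^k\cdot O(n\log U/\eta)^s\cdot O(n^2\log(nU))^k=(kN/\epsilon)^{O(s+k)}.\qquad\square$$

## 4 Programs That Need Many Plans

Two opposed budgets can simulate an equation, as in known hardness proofs for problems with two budgets [6, 16]. To make this work against every constant approximation factor, we need many solutions that cannot shrink at all without losing most of their profit.

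**Definition 5 (Selector).** Let $\alpha>1$. An *$\alpha$-selector of order $r$* over $\Gamma$ consists of

- a set $P\subseteq\{0,1\}^n$ described by bounds $u\in\{0,1\}^n$ and rows with types in $\Gamma$,
- vectors $p,g\in\{0,1\}^n$ and positive integers $V,G$,
- an integral affine map $\sigma:\mathbb Z^n\to\mathbb Z^r$ that depends only on variables with $g_j=1$.

We require three properties.

(a) For each $z\in\{0,1\}^r$, some $x\in P$ has $p\cdot x=V$, $g\cdot x=G$ and $\sigma(x)=z$.

(b) Every $x\in P$ with $g\cdot x\le G$ has $p\cdot x\le V$. If in addition $p\cdot x\ge V/\alpha$, then $g\cdot x=G$ and $\sigma(x)\in\{0,1\}^r$.

(c) Some $x\in P$ has $g\cdot x<G$.

**Lemma 2.** *Take a $(1+\epsilon)$-selector of order $r$ and weights $w\in\mathbb Z_{\ge0}^r$ with sum $W$. There is a two-budget instance on the same variables, with scenarios $S_t$ for $t=0,\dots,W$, that has the following property. If $t$ is a subset sum of $w$, then every $\epsilon$-approximation $x$ of $S_t$ satisfies $\sigma(x)\in\{0,1\}^r$ and $w\cdot\sigma(x)=t$. In particular, for $w_i=2^{i-1}$ the instance needs $2^r$ plans.*

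**Proof:** Let $f(x)=w\cdot\sigma(x)$. Let $F$ be the sum of the absolute values of the coefficients of $f$, including its constant term, and let $M=F+W+1$. Maximize $p\cdot x$ over $P$ subject to

$$M\,g\cdot x+f(x)\le MG+t_1,\qquad M\,g\cdot x-f(x)\le MG-t_2,\tag{3}$$

where $t_1,t_2\in[0,W]$. After moving constants to the right, all coefficients are non-negative and both right hand sides are positive. The point from (c) is feasible for all $t_1,t_2$.

Let $S_t$ be the scenario $t_1=t_2=t$. If $t$ is a subset sum, then (a) shows that the optimum is at least $V$. Adding the two rows shows that every feasible $x$ has $g\cdot x\le G$. By (b), an $\epsilon$-approximation has $g\cdot x=G$ and $\sigma(x)\in\{0,1\}^r$. Now (3) gives $f(x)=t$. $\square$

We build selectors from clauses. Unwanted entries of a type can be disabled by applying them to a constant number of extra variables with $u_j=0$. This gives two simulations on 0/1 variables.

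- Two negative entries with right hand side $-1$ express $x\vee y$.
- One negative entry and any chosen positive entries express "if all the chosen variables are $1$, then so is the variable of the negative entry". The right hand side is the sum of the chosen entries minus $1$.

Thus class II expresses implications. Class III expresses either $x\vee y$ or all definite Horn clauses with at most two premises.

**Lemma 3.** *If $\Gamma$ is of class II, then for every $\alpha>1$ there are $\alpha$-selectors of order $\mu^2$ with $2^{O(\mu)}$ variables, for all $\mu\ge1$.*

**Proof:** We use the linear-algebraic set system familiar from integrality gaps for set cover. Fix a prime $q>\alpha$ and let

$$E=\{(s,t)\in\mathbb F_q^\mu\times\mathbb F_q^\mu:\ s\ne0\}.$$

Introduce a variable $x_e$ for each $e\in E$ and a variable $y_a$ for each $a\in\mathbb F_q^{2\mu}$. Impose $y_a\le x_e$ whenever $a\cdot e\ne0$. Let $p$ count the variables $y_a$ and let $g$ count the variables $x_e$. Set $V=q^\mu$ and $G=|E|-(q^\mu-1)$. With $\mathbf e_i$ denoting the $i$-th unit vector, define

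$$\sigma_{ij}=\sum_{t:\ t_j\neq0}\bigl(1-x_{(\mathbf e_i,t)}\bigr)\qquad(i,j\in[\mu]).$$

Let $Z=\{e\in E:x_e=0\}$. If $Z\cup\{0\}$ is the graph of a linear map $T:\mathbb F_q^\mu\to\mathbb F_q^\mu$, then $\sigma_{ij}$ equals $1$ when $(T\mathbf e_i)_j\ne0$ and equals $0$ otherwise.

For (a), choose $T$ with the prescribed zero pattern and let $Z\cup\{0\}$ be its graph. Set $y_a=1$ exactly for the $q^\mu$ vectors $a$ orthogonal to this graph. For (c), take the zero vector.

For (b), a point within the budget $G$ has $|Z|\ge q^\mu-1$. Hence the span of $Z$ has dimension $\mu'\ge\mu$. Every $a$ with $y_a=1$ is orthogonal to $Z$, so the profit is at most $q^{2\mu-\mu'}\le V$.

If the profit is at least $V/\alpha>q^{\mu-1}$, then $\mu'=\mu$. Thus $Z\cup\{0\}$ is a subspace of dimension $\mu$, and the budget is met exactly. As $Z\subseteq E$, this subspace contains no non-zero vector $(0,t)$. It is therefore the graph of a linear map, and $\sigma$ is a 0/1 vector. $\square$

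**Lemma 4.** *If $\Gamma$ is of class III, then for every $\alpha>1$ there are $\alpha$-selectors of order $r$ with $O(r)$ variables, for all large $r$. They satisfy $g\cdot u>G$ and $p\cdot u\le\kappa V$, where $\kappa$ depends only on $\alpha$.*

**Proof:** Suppose first that $\Gamma$ expresses $x\vee y$. Take clauses $x_i\vee x_i'$ for $i\in[r]$, and one unconstrained variable $y$ that carries all the profit. Let $g$ count these $2r+1$ variables, and set $V=1$, $G=r+1$ and $\sigma_i=x_i$. A point with positive profit has $y=1$ and hence at least $r+1$ ones. This gives (b), and the other properties are immediate.

Otherwise $\Gamma$ expresses Horn clauses with at most two premises. Longer clauses of bounded length can be split using auxiliary variables with $p_j=g_j=0$. We use them to perform erasure decoding of an expander code [24], amplified in the manner of [1]. Let $\nu=2r$. We need two families of subsets of $[\nu]$, each consisting of sets of bounded size.

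- There are an absolute constant $\delta>0$ and, for large $r$, a family of $r$ *checks* such that every non-empty set of at most $\delta\nu$ positions meets some check in exactly one position. This is the unique neighbor property of random biregular bipartite graphs [24], [23, Chapter 8].
- There are non-empty sets $B_1,\dots,B_\nu$ such that any $\lceil\nu/\alpha\rceil$ of them cover all but at most $\delta\nu$ positions. To see this, let each set consist of $\Delta$ independent uniform draws. The failure probability is at most $4^\nu(1-\delta)^{\Delta\nu/\alpha}$, which is below $1$ for a suitable constant $\Delta=\Delta(\alpha)$.

The words of $\mathbb F_2^\nu$ with even parity on every check form a linear code of dimension at least $r$. Choose $r$ positions on which the codewords take all $2^r$ values.

Introduce variables $x_{i,0},x_{i,1}$ for $i\in[\nu]$, variables $y_{h,\pi}$ for $h\in[\nu]$ and $\pi\in\{0,1\}^{B_h}$, and a conflict variable $c$. Impose the following $O(\nu)$ clauses.

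1. $y_{h,\pi}\to x_{i,\pi_i}$ for all $h$, $\pi$ and $i\in B_h$.
2. $\bigwedge_{j\in S\setminus\{i\}}x_{j,\pi_j}\to x_{i,\oplus\pi}$ for every check $S$, every $i\in S$ and every $\pi\in\{0,1\}^{S\setminus\{i\}}$. Here $\oplus\pi$ is the parity of $\pi$.
3. $x_{i,0}\wedge x_{i,1}\to c$, $\ c\to x_{i,0}$ and $c\to x_{i,1}$ for all $i$.

Let $p$ count the variables $y_{h,\pi}$, and let $g$ count the variables $x_{i,0},x_{i,1}$. Set $V=G=\nu$, and let $\sigma$ list the variables $x_{i,1}$ at the $r$ chosen positions. Then $g\cdot u=2\nu$ and $p\cdot u\le2^\Delta V$.

A codeword $z$ gives a point of $P$ by setting $x_{i,z_i}=1$ for all $i$ and $y_{h,z|B_h}=1$ for all $h$. This proves (a). Horn clauses are preserved by the componentwise minimum, so the minimum of two different such points proves (c).

For (b), a point within the budget $G$ has $c=0$. So no position carries both values, and each $h$ has at most one $\pi$ with $y_{h,\pi}=1$. The profit is therefore at most $\nu$. If it is at least $\nu/\alpha$, then at most $\delta\nu$ positions carry no value. Were this set of positions non-empty, some check would meet it exactly once, and a clause of the second kind would be violated. Hence every position carries exactly one value, and the budget is met exactly. $\square$

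**Proof of Theorem 1:** The upper bounds follow from Theorem 2, applied with $\min\{\epsilon,1\}$. The lower bounds follow by applying Lemma 2 to the selectors of Lemmas 3 and 4. $\square$

In class II, the dependence on $k$ and $\epsilon$ in the exponent of Theorem 2 is also optimal.

**Theorem 3.** *Let $\Gamma$ be of class II, $k\ge2$ and $0<\epsilon\le1/4$. For infinitely many $n$, there is a 0/1 UIP over $\Gamma$ with $m\le n$ whose $(k,\epsilon)$-prearrangements have size $n^{\Omega((k/\epsilon)\log n)}$. The implied constant is absolute.*

**Proof:** Take the $2$-selector of order $r=\mu^2$ from Lemma 3 with $q=3$. Form $h=\lfloor k/2\rfloor$ groups of $c=\lfloor1/(4\epsilon)\rfloor$ disjoint copies, and maximize the total profit. For each copy, put its row $g\cdot x\le G$ into $A$. For each group, add two rows of the form (3), in which $g$ and $G$ are summed over the group and $f$ gives the $cr$ components of the maps $\sigma$ the weights $1,2,4,\dots$.

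Choosing a target $t_1=t_2\in\{0,\dots,2^{cr}-1\}$ for each group gives $2^{crh}$ different $k$-scenarios. All of them have optimum $hcV$.

Call a copy *poor* in a plan if its profit is below $V/2$. No copy earns more than $V$, so an $\epsilon$-approximation has at most $2\epsilon hc\le h/2$ poor copies. In a group without poor copies, (b) and (3) force $f$ to equal the target. A plan thus determines at least $h/2$ of the targets, and serves at most $2^{crh/2}$ scenarios. So $2^{crh/2}$ plans are needed. For large $\mu$ we have $\log n=O(\mu)$, and the claim follows. $\square$

One might hope to beat these bounds by storing something cleverer than a list and computing a little in the morning. Fix $\epsilon>0$. Say that $\Gamma$ is *$T$-compilable* if every two-budget instance over $\Gamma$ of encoding length $\lambda$ has a Boolean circuit of size $T(\lambda)$ that maps each admissible integer pair $(b_1,b_2)$ to an $\epsilon$-approximation. Up to polynomial overhead, this covers every deterministic data structure with size and query time at most $T$, however long it takes to build.

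By Theorem 2, class I is polynomially compilable and class II is $2^{O(\log^2\lambda)}$-compilable. The *non-uniform exponential time hypothesis* states that, for some $\delta>0$, 3-SAT on $v$ variables has no circuits of size $O(2^{\delta v})$.

**Theorem 4.** *Fix $\epsilon>0$. If some $\Gamma$ of class III is polynomially compilable, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. If some $\Gamma$ of class II is $2^{O((\log\lambda)^{2-\beta})}$-compilable for a constant $\beta\in(0,1)$, then the non-uniform exponential time hypothesis fails.*

**Proof:** Consider 3-CNF formulas $\varphi$ with $v$ variables and $O(v)$ clauses. By sorting, a multitape Turing machine can check an assignment against $\varphi$ in time $v\log^{O(1)}v$. By [22], there is a NAND circuit of size $v\log^{O(1)}v$ that takes both $\varphi$ and the assignment as inputs and performs this check.

Introduce a 0/1 unknown for every input and every gate. A gate with inputs $a,a'$ and output $c$ is described by the equation $a+a'+2c+s=3$, where $s$ is a new 0/1 unknown. Further equations set the output to $1$ and the formula inputs to the bits of $\varphi$.

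No left hand side exceeds $5$, so we can combine the equations as digits in base $6$. This yields $r=v\log^{O(1)}v$ weights $w$ that do not depend on $\varphi$, and an easily computed target $t(\varphi)$. The target is a subset sum if and only if $\varphi$ is satisfiable.

Apply Lemma 2 to $w$ and a selector of order at least $r$, padding $w$ with zeros, and compile the resulting instance. To decide $\varphi$, reject if $t(\varphi)>W$. Otherwise query the scenario $S_{t(\varphi)}$, and accept if the answer $x$ has a 0/1 vector $\sigma(x)$ with $w\cdot\sigma(x)=t(\varphi)$. Lemma 2 shows that this decision is correct.

In class III we have $\lambda=r^{O(1)}$, so the resulting circuits have polynomial size. In class II we have $\lambda=2^{O(\sqrt r)}$, so their size is $2^{O(r^{1-\beta/2})}=2^{o(v)}$. By the sparsification lemma [12], this contradicts the hypothesis. $\square$

Theorem 2 shows that ranges containing zero do no harm in bounded integer programs of classes I and II. Mixed signs and marginal drift behave differently.

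**Proposition 1.** *For every $\epsilon>0$, each of the following relaxations of Definition 2 admits 0/1 programs that need $2^{\Omega(n)}$ plans.*

1. *One of two rows with uncertain right hand side has negative entries, and $\Gamma=\emptyset$.*
2. *One entry of $p$ is negative, two right hand sides are uncertain, and $\Gamma$ is any set of class II.*
3. *All entries of $b$ may vary by a factor $1+\delta$ for a fixed $\delta>0$, and $\Gamma=\emptyset$.*

**Proof:** Item 1 is a binary version of [14, Theorem 4]. Let $f(x)=\sum_{i\le r}2^{i-1}x_i$, and maximize $y$ subject to $f(x)\le t$ and $2^ry-f(x)\le2^r-t$. For each $t\in\{0,\dots,2^r-1\}$, positive profit is attainable and forces $f(x)=t$.

For item 2, impose $x_i\le y$ for $i\in[2r]$ and use the objective $\sum_ix_i-(r-1)y$. Let $g$ count the variables $x_i$, and set $G=r$, $V=1$ and $\sigma=(x_1,\dots,x_r)$. Properties (a) to (c) hold, and the proof of Lemma 2 does not use the signs of $p$.

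For item 3, we adapt [14, Theorem 2]. Maximize $\sum_jx_j$ subject to $x_j\le b_j$, where half of the $b_j$ equal $1$ and the others equal $1/(1+\delta)$. A useful plan has at least $n/(2+2\epsilon)$ ones. It is therefore feasible for at most a fraction $2^{-n/(2+2\epsilon)}$ of these scenarios. $\square$

## 5 Orders, Boolean Constraints, and Covering Programs

We first look inside class II. A UIP *on a finite partial order* $(Q,\preceq)$ has one 0/1 variable for each element, and its certain rows are $x_j\le x_i$ for $i\prec j$. Write ${\uparrow}i=\{j:i\preceq j\}$. A set $Y\subseteq Q$ is *shattered* if each of its subsets has the form $Y\cap{\uparrow}i$. The *VC dimension* of the order is the largest size of a shattered set.

**Theorem 5.** *Fix $k\ge2$, $\epsilon>0$, and a class $\mathcal Q$ of finite orders that is closed under induced suborders. If $\mathcal Q$ has bounded VC dimension, then all UIPs on its members have $(k,\epsilon)$-prearrangements of size $N^{O(1)}$. Otherwise, for infinitely many $n$, some two-budget instance on a member of $\mathcal Q$ needs $n^{\Omega(\log n)}$ plans.*

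**Proof:** Suppose that the VC dimension is at most $D\ge1$. In Lemma 1, the atoms correspond to the elements of $Q$, and an active set $H_j$ equals $S\cap{\uparrow}j$. By the epsilon-net theorem [8], for any weights on $S$ there are $O((D/\eta)\log(D/\eta))$ elements of $S$ that meet all such sets of weight greater than $\eta W$. We can use this constant as $s$ in the proof of Theorem 2.

Now suppose that the VC dimension is unbounded. It suffices to find the order of Lemma 3 as an induced suborder. Take a shattered set $Y$ whose elements are labeled by the disjoint union of $\mathbb F_q^{2\mu}$ and a copy $\{e^*:e\in E\}$ of $E$. The set $Y$ is an antichain, since for $j\prec j'$ no set ${\uparrow}i$ contains $j$ without $j'$.

For each $e\in E$, choose an element $i_e$ with

$$Y\cap{\uparrow}i_e=\{a:a\cdot e\ne0\}\cup\{e^*\}.$$

None of these sets contains another, so the elements $i_e$ are distinct and pairwise incomparable. Each set has at least two elements and $Y$ is an antichain, so no $y\in Y$ satisfies $y\preceq i_e$. Hence the elements $i_e$ and $a$ induce exactly the required order. $\square$

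For example, directed balls in a $K_h$-minor-free digraph have VC dimension at most $h-1$ [18, Theorem 5], and the sets ${\uparrow}i$ are such balls. So precedence graphs that are planar, or exclude any fixed minor, need only polynomially many plans.

Next we drop linearity. Let $\Gamma$ be any set of Boolean relations. Take 0/1 variables, and replace $Cx\le d$ by a conjunction of constraints from $\Gamma$, in which variables may be repeated or fixed to $0$ or $1$. A *negative clause* is a disjunction of negated variables. We define the classes as follows.

- $\Gamma$ is of class I if each of its relations is a conjunction of negative clauses, unit clauses and equalities.
- $\Gamma$ is of class II if it is not of class I, but each of its relations is a conjunction of negative clauses, unit clauses and implications $x\to y$.
- $\Gamma$ is of class III otherwise.

**Corollary 1.** *With these definitions, the size bounds of Theorem 1 hold for every set of Boolean relations.*

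**Proof:** Negative and unit clauses are plain rows, and implications are precedence rows. In class I, equalities are removed by merging variables and adding their columns, which maps $k$-scenarios to $k$-scenarios. So Theorem 2 gives the upper bounds.

Say that $\Gamma$ *defines* a relation if the relation is a projection of a conjunction of constraints from $\Gamma$, constants and equalities. Post's classification, in the form of the bases listed in [3, 5], shows that a set of class II defines $x\to y$. It also shows that a set of class III defines one of $x\vee y$, $x\ne y$ and $x\wedge y\to z$.

The first construction in Lemma 4 works equally well with $x_i\ne x'_i$. We can therefore substitute these definitions into Lemmas 3 and 4. Auxiliary variables receive $p_j=g_j=0$, and equalities are removed by identifying variables. The number of variables remains $2^{O(\mu)}$ and $O(r)$, respectively. $\square$

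Finally we return to row types and consider *covering UIPs*

$$\min\ p\cdot x\quad\text{s.t.}\quad Ax\ge b,\quad Cx\ge d,\quad 0\le x\le u,\quad x\in\mathbb Z^n.$$

As before, $(A,b,p)$ is non-negative and the coefficient patterns of $C$ belong to $\Gamma$. An $\epsilon$-approximation now costs at most $(1+\epsilon)\mathrm{OPT}$. Here the middle class disappears.

**Theorem 6.** *Let $k\ge1$ and $0<\epsilon\le1$. If $\Gamma$ is of class I or II, every covering UIP over $\Gamma$ has a $(k,\epsilon)$-prearrangement of size $N^{O(k/\epsilon)}$. There is an absolute constant $\epsilon_0>0$ such that, if $\Gamma$ is of class III and $\epsilon\le\epsilon_0$, then for infinitely many $n$ some 0/1 covering UIP over $\Gamma$ with two uncertain right hand sides needs $2^{\Omega(n)}$ plans.*

**Proof:** For the upper bound, define $P$ and $L$ as in Section 3 with the reversed rows. Then $L$ is again closed under $\wedge$ and $\vee$, and (1) holds with $y\ge x$. Set $\eta=\epsilon/(2k)$. Consider a feasible scenario $(A',b',p')$ with changed rows $I$, changed columns $J$, optimal solution $x$ and value $V$.

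*Rounded costs:* Obtain $c_j$ by rounding $p'_j/V$ up to a power of two and then clipping it to the interval $[1/(nU),1]$. Here $c_j=1/(nU)$ if $p'_j=0$, and $c_j=1$ if $p'_j>0=V$. Then $c\cdot x\le3$. An integer vector $\xi\ge0$ with $c\cdot\xi\le\eta$ vanishes wherever $c_j=1$, and hence satisfies $p'\cdot\xi\le\eta V$.

Each $c_j$ takes $O(\log(nU))$ values, and for $j\notin J$ it is a monotone function of $V$. For a given $J$, we can therefore list all $N^{O(k)}$ candidates for $c$ in advance.

*Anchors from above:* For $z\in L$ and $j\in[n]$, let

$$h_j(z)=\max\{z'_j:\ z'\in L,\ z'\ge z,\ c\cdot(z'-z)\le\eta\}.$$

Start with $z=\bot$. While some $j$ has $h_j(z)<x_j$, replace $z$ by the least point of $L$ that is at least $z$ and has $j$-th coordinate greater than $h_j(z)$. Each step preserves $z\le x$ and increases $c\cdot z$ by more than $\eta$. So the process stops within $3/\eta$ steps, with $h:=h(z)\ge x$. The vector $h$ is determined by $c$ and the sequence of chosen indices. Hence there are $N^{O(k/\epsilon)}$ candidates for $h$.

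Let $z^j$ attain the maximum in the definition of $h_j(z)$ for the final $z$. Note that $z^j\le h$. For $K\subseteq[n]$, the point $y=x\vee\bigvee_{j\in K}z^j$ lies in $P$, satisfies $x\le y\le h$, and agrees with $h$ on $K$. Since $y-x\le\sum_{j\in K}(z^j-z)$, it costs at most $(1+\eta|K|)V$.

*Plans:* For all $I$, $J$, candidates $h$ and $\gamma_i\in\mathcal G_i$, we store a minimizer of $p\cdot y$ over $P$, if there is one, subject to

$$a_i\cdot y\ge b_i\ \ (i\notin I),\qquad a_i\cdot y\ge a_i\cdot h-\gamma_i\ \ (i\in I),\qquad y_j=h_j\ \ (j\in J).$$

For our scenario, put $D_i=\sum_{j\notin J}a_{ij}(h_j-x_j)$, and choose $j_i$, $\gamma_i$ and $K$ as in Theorem 2. Then $a_i\cdot(h-y)\le(1-1/n)D_i\le\gamma_i$, so the point $y$ above is feasible for this program. The stored minimizer $y^*$ satisfies

$$a_i'\cdot y^*\ge a'_i\cdot h-D_i\ge a'_i\cdot x\ge b_i'\quad(i\in I),\qquad p'\cdot y^*\le p'\cdot y\le(1+\epsilon)V .$$

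*Lower bound:* Take a $2$-selector from Lemma 4 and the instance of Lemma 2 with $w_i=2^{i-1}$. Substitute $x'=u-x$ and minimize $p\cdot x'$. All rows become covering rows with the same coefficients. The two uncertain right hand sides are positive because $g\cdot u>G$.

The optimum of $S_t$ becomes $p\cdot u-V$. An $\epsilon$-approximation therefore has $p\cdot x\ge V-\epsilon\kappa V$, which is at least $V/2$ for $\epsilon\le\epsilon_0:=1/(2\kappa)$. Lemma 2 now shows that $2^r$ plans are needed. $\square$

## 6 Practical Considerations

When only right hand sides are uncertain, we can take $J=\emptyset$. Every program (2) is then an ordinary scenario of the original problem, so any special-purpose solver can be used, and all scenarios can be solved in parallel. If that solver is only a $\rho$-approximation, the last step of the correctness proof gives the guarantee $\rho(1+\epsilon)$, still with exact feasibility.

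The exponents are large, and Theorem 3 shows that in class II this is unavoidable in the worst case. The results are thus best read as guidance on modeling. Conflicts and capacities never prevent a polynomial list. Mandatory prerequisites are harmless when their order is simple in the sense of Theorem 5. An obligation with alternatives, such as "one of these two trucks must serve this customer", already allows exponential behavior.

Our hard instances use precise numbers, with $O(\log^2n)$ bits in class II and $O(n)$ bits in class III. Some such precision is necessary. If the entries of $A$ and $u$ are polynomially bounded integers, then two right hand sides give only polynomially many distinct programs.

## 7 Conclusions

We determined how the certain rows of a bounded integer program govern the number of back-up plans needed when a few non-negative coefficients change. For maximization there are exactly three regimes, and the signs of the row types decide among them. The quasi-polynomial regime arises because a logarithmic sample of a solution captures all of its indispensable prerequisites, and a construction from subspaces shows that the resulting exponent is optimal. Under standard non-uniform assumptions, the row types that allow polynomial storage and polynomial time in the morning are exactly those that allow a polynomial list with logarithmic lookup.

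Several questions remain. Is there a similar classification when continuous and integer variables are mixed, or for arbitrary constraint languages over larger domains? For covering programs of class III, how does the number of plans change as the approximation factor grows beyond $1+\epsilon_0$?
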